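# The Minimum Number of Quadratic Potential Functions for Switched Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple artificial potential function (MAPOF) controller steers a damped double integrator by activating one attractive or repulsive quadratic potential at a time. The existing design spends three potentials on each obstacle. We ask which fixed families of potentials permit collision-free navigation, and how small they can be. The free space is known, bounded, connected and smooth, the vehicle starts at rest, and the family must tolerate small errors in the centers of its potentials. For sufficiently small gains, and excluding one degenerate type of family, we give necessary and sufficient geometric conditions. When they hold, position-dependent switching with a dwell-time succeeds. For disjoint convex obstacles in a convex workspace we find the minimum exactly. It is three in the plane and three or four in space, however many obstacles there are. For arbitrary obstacles in $\mathbb R^n$, the worst-case minimum is $n+2$ if the gains may not exceed the critically damped value, and $n+1$ as soon as they may.

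## I. INTRODUCTION

Artificial potentials are a standard way to keep mobile robots and unmanned aerial vehicles (UAVs) away from obstacles [2]. A single smooth potential leaves undesired equilibria [3], and hybrid controllers remove them by switching among feedback laws shaped to the obstacles [4]. The recent design [5], for instance, attaches a bank of warped potentials to every obstacle.

The MAPOF scheme of Archila, Vande Wouwer and Schiffer [1] stands out because each mode is just a linear spring. One spring pulls toward the target. Each obstacle adds two springs pulling toward virtual positions and one pushing away from its center. Thus $N$ obstacles call for $3N+1$ potentials, and the analysis in [1] bounds the trajectories under dwell-time conditions. Since a spring cannot be shaped to its surroundings, it is natural to ask whether the number of springs must grow with $N$.

The closest results we know concern other models. Somenzi, Touri and Trivedi [6] show that finitely many constant velocities permit safe travel between arbitrary points of a bounded connected open set exactly when they positively span the space; see also [7]. The analogous condition always fails at the target for a MAPOF family with at most $n+1$ members. Sequentially activated potential fields are used for planning in [8]. Point attractors and repulsors are studied in [9], [10], for particles that have no inertia and may slide along walls.

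We answer the question for known obstacles and a vehicle that starts at rest. The setting and the robustness requirement are made precise in Section II. There are three contributions.

- **A criterion.** Apart from one degenerate type of family, three geometric conditions decide whether a family works at small gains. If they hold, a position-dependent switching law with a dwell-time gives safety and exponential convergence (Theorem 1).
- **The exact count for convex obstacles.** For disjoint convex obstacles, the criterion says that the springs are not anchored on one line and that each obstacle is *enclosed* by one convex region or *pierced* by another (Theorem 2). This yields the minimum for every such scene. In the plane it is three (Corollary 1).
- **A threshold at critical damping.** For arbitrary smooth obstacles, the worst-case minimum drops from $n+2$ to $n+1$ exactly when underdamped gains are permitted (Theorem 3).

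The proofs borrow three standard tools: approximation of convex combinations by fast switching [11], patchwise construction of sampled feedback [12], [13], and homogeneous coordinates for affine systems, as in [14].

Section II states the problem and Section III describes the control strategy. Section IV proves the results, Section V applies them to two scenes, and Section VI concludes.

## II. PROBLEM FORMULATION

As in [1], the position $\xi\in\mathbb R^n$ obeys

$$\ddot\xi=F_{\sigma(t)}(\xi)-k_d\dot\xi,\qquad F_i(\xi)=k_i(g_i-\xi),\quad i=1,\dots,m. \tag{1}$$

We allow any $n\ge2$, and $k_d>0$ is fixed. The *anchors* $g_i$ and *gains* $k_i\ne0$ form a *family*. Mode $i$ is attractive if $k_i>0$ and repulsive if $k_i<0$. The family is *overdamped* if $k_i\le k_d^2/4$ for all $i$. We work under the following assumptions.

- The free space $\Omega=\{\beta>0\}$ is known, connected and contained in the ball $|\xi|<R$. The function $\beta$ is smooth, with $\nabla\beta\neq0$ on $\partial\Omega$.
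- The target is $\eta=0\in\Omega$, and mode 1 attracts to it: $g_1=\eta$ and $k_1>0$.
- The UAV starts at rest at an arbitrary point of $\Omega$.

A family is *complete* if, for every $\xi_0\in\Omega$, some piecewise constant $\sigma$ keeps the solution from $(\xi_0,0)$ in $\Omega$ and makes it converge to $(g_1,0)$. It is *robustly complete* if it remains complete under all sufficiently small displacements of its anchors, including $g_1$. Such displacements are the same as small constant errors in the forces. We seek the smallest robustly complete families.

Fix $r_0>0$ such that the closed ball of radius $2r_0$ about $\eta$ lies in $\Omega$, and let $B=\{|\xi|<r_0\}$.

## III. MAPOF CONTROL STRATEGY

### A. State space partitioning

A *blend* is a force $F_\alpha=\sum_i\alpha_iF_i$ with weights $\alpha_i\ge0$ summing to one. Put

$$w_i=k_i(1,g_i)\in\mathbb R^{n+1}.$$

If $\sum_i\alpha_iw_i=(\kappa,b)$, then $F_\alpha(\xi)=b-\kappa\xi$.

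Let $C$ be the convex cone generated by the $w_i$. Its relative interior $\operatorname{ri}C$ consists of their combinations with strictly positive coefficients. Let $A$ be the linear span of the anchors, so that $C$ spans $\mathbb R\times A$. Define

$$H^\pm=\{p\in\mathbb R^n:\ \pm(1,p)\in\operatorname{ri}C\}. \tag{2}$$

Each point of $H^+$ is the anchor of an attractive blend, and each point of $H^-$ is the anchor of a repulsive blend. These regions depend on the gains only through their signs. Three properties follow directly from (2).

- **(P1)** $H^\pm$ are convex and relatively open in $A$, and $\eta$ lies in the closure of $H^+$.
- **(P2)** If $q\in H^-$, $p\in H^+$ and $t\ge1$, then $q+t(p-q)\in H^+$.
- **(P3)** If $C$ is not a linear subspace, then $0\notin\operatorname{ri}C$, and hence $\eta\notin H^-$.

A family is *regular* if $C$ is not a proper linear subspace of $\mathbb R^{n+1}$. This holds whenever the anchors span $\mathbb R^n$, as in [1], or are affinely independent.

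### B. Design of the potentials

Let $E$ be a subspace of dimension $a\ge2$, with orthonormal coordinates $(x,y)\in\mathbb R^{a-1}\times\mathbb R$. Let $\Delta\subset\mathbb R^{a-1}$ be a simplex with vertices $x_2,\dots,x_{a+1}$ whose interior contains the ball $|x|\le L$. The *simplex family* has the $a+1$ members

$$k_1=k_\eta>0,\quad g_1=0,\qquad k_j=-k_\zeta<0,\quad g_j=(x_j,-\varepsilon)\quad(j\ge2), \tag{3}$$

where $\varepsilon>0$. By (2),

$$H^+=\Big\{-\sum_{j\ge2}t_jg_j:\ t_j>0\Big\},\qquad H^-=\Big\{\sum_{j\ge2}t_jg_j:\ t_j>0,\ \sum_{j\ge 2}t_j>1\Big\}.$$

In particular,

$$\{(x,y)\in E:\ |x|\le L,\ \pm y>\varepsilon\}\subset H^\pm. \tag{4}$$

When $E=\mathbb R^n$, we choose coordinates in which $\Pi=\{y=0\}$ is transverse to $\partial\Omega$. Such coordinates exist. Since $0\notin\partial\Omega$, zero is a regular value of $(p,e)\mapsto e\cdot p$ on $\partial\Omega\times S^{n-1}$. By the parametric transversality theorem [15], it is then a regular value of $p\mapsto e\cdot p$ for almost every $e$.

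### C. State- and time-dependent switching function

Given a map $\sigma_s:\Omega\to\{1,\dots,m\}$ and a dwell-time $T_D$, we use

$$\sigma(t)=\sigma_s\big(\xi(jT_D)\big),\qquad jT_D\le t<(j+1)T_D. \tag{5}$$

Like the law in [1], it reads only the position and a clock.

### D. Closed-loop system and its slow limit

Multiply all the $k_i$ by $\lambda>0$. In the time $s=\lambda t/k_d$, system (1) becomes

$$\mu\xi''+\xi'=F_\sigma(\xi),\qquad \mu=\lambda/k_d^2. \tag{6}$$

Setting $\mu=0$ and allowing piecewise continuous weights gives

$$\xi'=F_{\alpha(s)}(\xi). \tag{7}$$

Call a point of $\Omega$ *good* if (7) can be steered from it into $B$ without leaving $\Omega$. The good points form an open set.

System (7) can follow any segment in $H^+$, by attraction to a point just beyond its end. It can follow any segment in $H^-$, by repulsion from a point just behind its start.

We use the following standard fact [11], both for (7) and for (1) with blends. Suppose that the integrals $\int_0^t\alpha^{(l)}$ converge uniformly to $\int_0^t\alpha$ on a bounded interval, and that the initial states and anchors converge. Then the solutions converge uniformly. Every $\alpha$ is such a limit, as $h\to0$, of switching signals that are constant on the intervals $[jh,(j+1)h)$.

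## IV. CONDITIONS FOR COLLISION-FREE CONVERGENCE

### A. Some preliminary observations

For a solution of (1) starting at rest near $p\in\partial\Omega$,

$$\frac{d^2}{dt^2}\beta(\xi(t))=\nabla\beta(p)\cdot F_{\sigma(t)}(p)+o(1). \tag{8}$$

The error tends to zero, uniformly in $\sigma$, as $t\to0$, $\xi_0\to p$ and the anchors tend to their nominal values. Indeed, all other terms of the second derivative contain $\dot\xi=O(t)$.

**Lemma 1.** *For an overdamped family, every solution starting at rest satisfies*

$$(1,\xi(t))\in\varphi(t)(1,\xi_0)+C\quad\text{for some }\varphi(t)>0.$$

*Proof.* The vector $X=(1,\xi)$ solves $\ddot X+k_d\dot X+k_\sigma X=w_\sigma$. Hence

$$X(t)=\varphi(t)X(0)+\int_0^tG(t,\tau)w_{\sigma(\tau)}\,d\tau .$$

Here $\varphi$ and $G(\cdot,\tau)$ solve the scalar homogeneous equation, with data $(1,0)$ at time $0$ and $(0,1)$ at time $\tau$, respectively. Multiplication by $e^{k_dt/2}$ turns that equation into $\ddot z=(k_d^2/4-k_\sigma)z$, whose coefficient is nonnegative. In both cases $z\ge0$ and $\dot z>0$ initially, so $z$ is positive afterwards. ∎

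**Lemma 2.** *Suppose that every point of $\Omega$ is good, and that at every $p\in\partial\Omega$ some mode has $\nabla\beta(p)\cdot F_i(p)>0$. Then there are a map $\sigma_s$ and constants $h,J,\lambda_0,\delta_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, use the gains $\lambda k_i$ and the law (5) with $T_D=hk_d/\lambda$, and displace the anchors by at most $\delta_0$. Then every solution starting at rest in $\Omega$ stays in $\Omega$, switches at most $J$ times, and converges exponentially to $(g_1,0)$.*

*Proof. Step 1: a common step length.* A *step* is an arc of (7) of duration $h$ that uses a single mode $i$. Call it *interior* if it lies in $\Omega$, and *departing* if $\nabla\beta\cdot F_i>0$ along it. Steps of either type are *admissible*. Each type is an open condition on the starting point, and an admissible step from $\overline\Omega$ ends in $\Omega$.

Let $U_0=B$, and let $U_{j+1}$ be the set of points of $\overline\Omega$ from which an admissible step ends in $U_j$. These sets are relatively open. They increase with $j$, because mode 1 maps $B$ into itself.

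From each $p\in\overline\Omega$, some solution of (7) reaches $B$ and lies in $\Omega$ for $s>0$. If $p\in\partial\Omega$, we let it begin with a short single-mode arc on which $\nabla\beta\cdot F_i>0$. By Section III-D, all points of $\overline\Omega$ in a neighborhood of $p$ reach $B$ by admissible steps, for all small $h$. Compactness gives one $h$ and one $J$ with $U_J=\overline\Omega$.

*Step 2: the switching map.* Put $K_J=\overline\Omega$. Given a compact $K_j\subset U_j$ with $j\geq1$, write it as a finite union of compact pieces. Choose the pieces so that, on each, one mode gives steps of one admissible type that end in $U_{j-1}$. Let $K_{j-1}\subset U_{j-1}\cap\Omega$ be a compact neighborhood of all their endpoints.

Set $\sigma_s=1$ on $B$. At any other point, take the least $j$ for which $K_j$ contains it, and use the mode of a piece of $K_j$ containing it.

*Step 3: the second-order dynamics.* Let $M$ bound all forces on $\overline\Omega$, for all nearby anchors. A solution of (6) starting at rest has $|\xi'|\le M$ while it is in $\Omega$. The variable $z=\xi+\mu\xi'$ therefore satisfies $|z-\xi|\le\mu M$ and $z'=F_\sigma(z)+O(\mu)$. During each sampling interval, $\xi$ is thus within $O(\mu+\delta_0)$ of the nominal step from the sampled position.

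The nominal steps chosen on $\overline B\cup K_1\cup\dots\cup K_{J-1}$ lie in a compact subset of $\Omega$. So do the interior steps chosen on $K_J$. The corresponding true arcs are safe for small $\mu$ and $\delta_0$.

A departing step on $K_J$ can be needed only in the first interval, which begins at rest. There $\xi-g_i=\varphi(s)(\xi_0-g_i)$. For $4\mu k_i\le1$ we have $\varphi>0$ as in Lemma 1, and then $k_i\varphi'\le0$. So $\xi'$ is a nonnegative multiple of $F_i(\xi)$, and $\beta$ does not decrease.

Finally, for small $\mu$ and $\delta_0$, an interval that uses a piece of $K_j$ ends in $K_{j-1}$, and an interval that starts in $B$ ends in $B$. After at most $J$ intervals, the exponentially stable mode 1 stays active forever. ∎

### B. A necessary and sufficient criterion

Consider the following conditions.

- **(C1)** At every $p\in\partial\Omega$, some mode has $\nabla\beta(p)\cdot F_i(p)>0$.
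- **(C2)** $A\cap\Omega$ is connected.
- **(C3)** $H^+\cap\Omega$ is connected.

**Theorem 1.** *Every robustly complete family satisfies (C1) and (C2). If it is overdamped, it also satisfies (C3). Conversely, a regular family satisfying (C1)–(C3) admits the dwell-time controller of Lemma 2.*

*In particular, a regular family with gains $\lambda k_i$ is robustly complete for all sufficiently small $\lambda>0$ if and only if (C1)–(C3) hold.*

*Proof. Necessity.* If (C1) fails at $p$, replace each $g_i$ by $g_i-\delta\nabla\beta(p)/k_i$ with $\delta>0$ small. Then $\nabla\beta(p)\cdot F_i(p)<0$ for every $i$. By (8), a UAV starting close enough to $p$ collides under every switching signal.

A solution starting at rest in $A$ stays in $A$ and must enter the convex set $A\cap B$. This gives (C2). In the overdamped case, Lemma 1 shows that a solution starting at rest in $H^+$ stays in $H^+$. It must enter the convex set $H^+\cap B$, which gives (C3).

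*Sufficiency.* By Lemma 2, it suffices to show that every point of $\Omega$ is good.

*Step 1: points of $H^+$.* By (P1) and (C3), each point of $H^+\cap\Omega$ is joined to $B$ by a polygonal path in $H^+\cap\Omega$, so it is good. If $C=\mathbb R^{n+1}$, we are done. Otherwise, regularity and (P3) give $0\notin\operatorname{ri}C$.

*Step 2: points outside $H^-$.* Choose weights $\alpha_i(\xi)$ proportional to $\exp\big(c\,\nabla\beta(\xi)\cdot F_i(\xi)\big)$. For large $c$, (C1) gives $\nabla\beta\cdot F_\alpha>0$ on $\partial\Omega$. The resulting solution of (7) from any $\xi_0\in\Omega$ therefore stays in a compact subset of $\Omega$.

The weights are bounded away from zero. Hence $w(s)=\sum_i\alpha_iw_i=(\kappa(s),b(s))$ stays in a compact convex set $Q\subset\operatorname{ri}C$. Put

$$\rho(s)=\exp\int_0^s\kappa,\qquad S(s)=\int_0^s\rho .$$

Since $\xi'=b-\kappa\xi$, we have $\big(\rho\,(1,\xi)\big)'=\rho w$. Thus

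$$\rho(s)\,(1,\xi(s))=(1,\xi_0)+S(s)\,\bar w(s),\qquad \bar w(s)\in Q. \tag{9}$$

If $S$ is bounded, then $\rho\to0$ along a sequence of times tending to infinity. Passing to a limit in (9) gives $-(1,\xi_0)\in\operatorname{ri}C$, that is, $\xi_0\in H^-$.

So for $\xi_0\notin H^-$ we have $S\to\infty$. Divide (9) by $S$, and take times tending to infinity along which $\xi\to p\in\Omega$ and $\bar w\to w^*\in Q$. Then $w^*=t(1,p)$ for some $t\ge0$, and $t>0$ because $w^*\neq0$. Hence $p\in H^+\cap\Omega$, and $p$ is good. The good set is open, so the solution enters it and $\xi_0$ is good.

*Step 3: points of $H^-$.* By (C2), join $\xi_0\in H^-\cap\Omega$ to $\eta\notin H^-$ by a polygonal path in $A\cap\Omega$. The first point of the path outside $H^-$ is good by Step 2. A slightly earlier point is then good too, and (7) can follow the path up to it. ∎

### C. Multiple convex obstacles

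A *convex scene* is a free space $\Omega=\operatorname{int}W\setminus\bigcup_{j=1}^NO_j$ with $N\ge1$. Here $W$ and the $O_j$ are smooth compact convex bodies, and the $O_j$ are pairwise disjoint subsets of $\operatorname{int}W$. Call $O_j$ *enclosed* if $O_j\subset H^+$, and *pierced* if its interior meets $H^-$.

**Theorem 2.** *For a regular family in a convex scene, the following are equivalent:*

1. *(C1) and (C2) hold.*
2. *$\dim A\ge2$, and every obstacle is enclosed or pierced.*
3. *(C1)–(C3) hold.*

*Thus statement 2 is necessary for robust completeness at any gains, and sufficient once the gains are scaled down.*

*Proof.* Clearly 3 implies 1.

*1 implies 2.* Identify linear functionals on $\mathbb R^{n+1}$ with affine functions $\ell$ on $\mathbb R^n$. The polar cone of $C$ is then

$$D=\{\ell:\ k_i\ell(g_i)\le0\text{ for all }i\}.$$

If $D=\{0\}$, then $H^+=\mathbb R^n$ and statement 2 holds. Otherwise, regularity shows that the convex cone $D$ is not a line, so $D\setminus\{0\}$ is connected.

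Fix an obstacle $O$, and suppose $\max_O\ell=0$ for some nonzero $\ell\in D$. At a maximizer $p\in\partial O$ we have $\ell(\xi)=c\,\nabla\beta(p)\cdot(\xi-p)$ with $c>0$. Then $c\,\nabla\beta(p)\cdot F_i(p)=k_i\ell(g_i)\le0$ for all $i$, contradicting (C1). So $\max_O\ell$ has a constant nonzero sign on $D\setminus\{0\}$.

If the sign is negative, then $(1,p)\in\operatorname{int}C$ for all $p\in O$, and $O$ is enclosed.

If the sign is positive, suppose $O$ is not pierced. Then the open convex cone $\{t(1,p):t>0,\ p\in\operatorname{int}O\}$ misses $-\operatorname{ri}C$. Separating these cones gives a nonzero $\ell\in D$ with $\ell\le0$ on $O$, a contradiction.

In either case $A$ meets $\operatorname{int}O$, so $A\ne\{0\}$. If $A$ were a line, $O$ would disconnect $A\cap\Omega$. Hence $\dim A\geq2$.

*2 implies 3.* On $\partial W$, mode 1 satisfies (C1). On a pierced obstacle, repulsion from a point of $H^-\cap\operatorname{int}O_j$ points strictly into $\Omega$. At a boundary point $p$ of an enclosed obstacle, so does attraction to $p+\delta\nabla\beta(p)\in H^+$. Whenever a blend points strictly into $\Omega$, one of its modes does. This proves (C1).

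For (C3), take distinct $p,p'\in H^+\cap\Omega$. Their segment lies in $H^+\cap\operatorname{int}W$. Choose $q_j\in A\cap\operatorname{int}O_j$ off the line $pp'$, with $q_j\in H^-$ if $O_j$ is not enclosed. This is possible because $\dim A\ge2$.

Dilate each $O_j$ slightly about $q_j$ to a body $O_j'$. We may assume that these bodies are disjoint, lie in $\operatorname{int}W$, avoid $p$ and $p'$, and lie in $H^+$ in the enclosed case. Replace the part of the segment inside $O_j'$ by its radial projection from $q_j$ onto $\partial O_j'$. The new path lies in $\Omega$, and by (P2) it lies in $H^+$. The same detours, applied to $p,p'\in A\cap\Omega$, prove (C2). ∎

A *half-flat* of dimension $a$ is a set $\{\xi\in E:e\cdot\xi<0\}$, where $E$ is an $a$-dimensional subspace and $0\neq e\in E$. It is a ray, half-plane, and so on, with the target on its edge. Let $\nu$ be the least dimension of a half-flat that meets the interior of every obstacle, and put $\nu=n$ if there is none.

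**Corollary 1.** *In a convex scene, the least size of a robustly complete family, over all choices of gains and anchors, is*

$$1+\max\{2,\nu\}.$$

*It is attained with the dwell-time controller of Lemma 2. For $n=2$ it equals three. For $n=3$ it equals three if some half-plane with the target on its edge meets the interior of every obstacle, and four otherwise.*

*Proof.* Put $a=\max\{2,\nu\}$, and use the simplex family (3) with $L\ge R$. Its anchors are affinely independent, so it is regular.

If $a<n$, choose $E$ and its coordinates so that $\{y<0\}$ meets every obstacle's interior. By (4), all obstacles are pierced for small $\varepsilon$. If $a=n$, transversality of $\Pi$ shows that each obstacle either lies in $\{y>0\}$ or has an interior point with $y<0$. For small $\varepsilon$, each is then enclosed or pierced. Theorems 1 and 2 give the upper bound.

For the lower bound, only robustly complete families with $m\le n$ need be considered. A small displacement of $g_2,\dots,g_m$ makes the anchors affinely independent and preserves robust completeness. Then $\dim A=m-1<n$, so no obstacle is enclosed. By Theorems 1 and 2, $m-1\ge2$ and all obstacles are pierced. The set $H^-$ is convex, relatively open in $A$, and omits $\eta$. It therefore lies in a half-flat of $A$, which gives $\nu\le m-1$. ∎

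**Remark 1.** Without repulsive modes, $H^-$ is empty and $H^+$ is the relative interior of the convex hull of the anchors. Every obstacle must then be enclosed. The minimum becomes $n+2$ if the target lies in the convex hull of the obstacles, and $n+1$ otherwise.

### D. Arbitrary obstacles and critical damping

In a maze, the UAV may have to cross the gap between $H^+$ and $H^-$ in both directions. Lemma 1 forbids an overdamped UAV that starts at rest in $H^+$ to leave it. An underdamped one can leave by overshooting, and this saves exactly one potential.

**Theorem 3.** *For free spaces as in Section II:*

1. *Every $\Omega$ admits a robustly complete family of $n+2$ attractive potentials with arbitrarily small gains.*
2. *For every $\Omega$, every $k_\eta>k_d^2/4$ and every $k_\zeta>0$, some simplex family (3) with $n+1$ members is robustly complete. The switching signal can be chosen, according to the initial position, from a finite list of signals with finitely many switches.*
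3. *There is an $\Omega$ in which every complete family has at least $n+1$ members, and every complete overdamped family has at least $n+2$.*

*Consequently, under a gain bound $|k_i|\le K$, the worst-case size of a smallest robustly complete family is*

$$n+2\quad\text{if }0<K\le k_d^2/4,\qquad\qquad n+1\quad\text{if }K>k_d^2/4 .$$

*Proof of 1.* Add to mode 1 the $n+1$ attractive modes anchored at the vertices of a simplex whose interior contains $\overline\Omega$. Then $\overline\Omega\subset H^+$, so (C1)–(C3) hold and Theorem 1 applies.

*Proof of 2.* Choose $\theta>0$ so small that

$$\kappa=(1-\theta)k_\eta-\theta k_\zeta>k_d^2/4,\qquad \gamma=\theta k_\zeta/\kappa\le1 .$$

Use (3) with $E=\mathbb R^n$, $L=R/\gamma$ and $\Pi$ transverse to $\partial\Omega$. The value of $\varepsilon$ is fixed below. We first allow blends in (1), and use three maneuvers.

*(M1) Any segment $[p,q]$ in $H^+$ or in $H^-$ can be followed from rest to rest.* The $w_i$ form a basis of $\mathbb R^{n+1}$. For $\xi\in H^\pm$ and $f\in\mathbb R^n$, let $\alpha$ be the coordinates of $\pm c(1,\xi)+(0,f)$, with $c$ chosen so that they sum to one. Then $F_\alpha(\xi)=f$. These coordinates are continuous in $(\xi,f)$ and positive at $f=0$, so all small forces are available along the segment. The motion

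$$\xi(t)=p+\big(3(t/\tau)^2-2(t/\tau)^3\big)(q-p)$$

needs only $f=O(1/\tau)$, and is feasible for large $\tau$. Its initial force is a positive multiple of $q-p$.

*(M2) From rest at any $p$, the state can be made to converge to rest at any $q\in H^+$, $q\neq p$.* Use the attractive blend anchored at $q$. For $t>0$, the position stays strictly between $p$ and $2q-p$.

*(M3) The gap can be crossed in either direction.* Give weight $1-\theta$ to mode 1. The remaining weight can be distributed so that the blend has gain $\kappa$ and anchor $(x,\gamma\varepsilon)$, for any $|x|\le R$. Put

$$\omega=\sqrt{\kappa-k_d^2/4},\qquad \chi=e^{-\pi k_d/(2\omega)}\in(0,1).$$

From rest at $(x,y_0)$, the UAV moves monotonically in $y$ with $x$ fixed. At time $\pi/\omega$ it is at rest again, at

$$\big(x,\ \gamma\varepsilon-\chi(y_0-\gamma\varepsilon)\big). \tag{10}$$

Now let $Z=\{(\xi,v):k_\eta|\xi|^2+|v|^2<k_\eta r_0^2\}$. A *plan* from $p\in\overline\Omega$ is a piecewise continuous, right-continuous weight function on some $[0,\tau]$ whose solution from rest at $p$ lies in $\Omega$ for $t>0$ and ends in $Z$. If $p\in\partial\Omega$, we also require $\nabla\beta(p)\cdot F_{\alpha(0)}(p)>0$.

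*Step 1: each $q\in\Omega\setminus\Pi$ has a plan for all small $\varepsilon$.* Join $q$ to $B\setminus\Pi$ by a polygonal path in $\Omega$. Choose the path to meet $\Pi$ only within finitely many segments from $(x,\pm\delta)$ to $(x,\mp\delta)$. On each of these, use (M3). As $\varepsilon\to0$, the stopping height in (10) tends to $\mp\chi\delta$. So for small $\varepsilon$ the UAV stops on the segment, beyond the gap. By (4), the rest of the path can be followed with (M1).

*Step 2: one $\varepsilon$ serves all of $\overline\Omega$.* Given $p_0\in\overline\Omega$, choose a nearby $q\in\Omega\setminus\Pi$ with $q\ne p_0$, as follows.

- If $p_0\notin\Pi$, take $q$ on the same side of $\Pi$. Otherwise take $q$ in $\{y>0\}$.
- If $p_0\in\Omega$, require $[p_0,2q-p_0]\subset\Omega$. Otherwise require $\nabla\beta\cdot(q-p_0)>0$ along this segment.

At points of $\Pi\cap\partial\Omega$, the two requirements are compatible by transversality. The second requirement persists for all $p\in\overline\Omega$ in a neighborhood of $p_0$ that does not depend on $\varepsilon$.

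For small $\varepsilon$, every such $p$ reaches $q$ by (M1) if $p_0\notin\Pi$, and approaches it by (M2) if $p_0\in\Pi$. By continuity, the plan from $q$ also works from states near $(q,0)$. So every such $p$ has a plan, and compactness of $\overline\Omega$ yields a common $\varepsilon$.

*Step 3: from plans to switching signals.* Fix a plan from $p$. Divide time into periods of length $h$, and in the period starting at $jh$ activate mode $i$ for time $h\alpha_i(jh)$. Suppose first that $p\in\Omega$. By Section III-D, for small $h$ this signal leads safely into $Z$, for all nearby initial positions and anchors.

If $p\in\partial\Omega$, order the modes in each period by decreasing $\nabla\beta(p)\cdot F_i(p)$. The average over any initial part of a period is then at least the average over the whole period. Hence there are $c,t_0>0$, independent of $h$, with

$$\int_0^t\nabla\beta(p)\cdot F_{\sigma}(p)\ge ct\qquad(0\le t\le t_0).$$

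After shrinking $t_0$, equation (8) gives $\frac d{dt}\beta(\xi)\ge ct/2$ on $[0,t_0]$, for all nearby initial positions and anchors. On $[t_0,\tau]$, uniform convergence applies as before.

By compactness, finitely many of these signals cover $\overline\Omega$, with a common tolerance on the anchors. End each signal by keeping mode 1 active. Then $k_\eta|\xi-g_1|^2+|\dot\xi|^2$ does not increase. If $|g_1|<r_0/2$, the position stays in $|\xi|<2r_0$ and the state converges to $(g_1,0)$.

*Proof of 3.* Let $v_1,\dots,v_{n+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/n$, so every unit vector $e$ has $e\cdot v_j\le-1/n$ for some $j$. Consider the concentric spheres with one opening each,

$$\Gamma_j=\{\xi:\ |\xi|=j,\ |\xi/j-v_j|\ge1/n\},\qquad j=1,\dots,n+1 .$$

If $e\cdot v_j\le-1/n$, the opening of $\Gamma_j$ lies in $\{e\cdot\xi<0\}$.

Let $\Omega$ be the ball $|\xi|<n+2$ with thin, smoothly bounded closed neighborhoods of the $\Gamma_j$ removed, so that the openings remain. This set is connected. However, for every $e$, no path in $\Omega\cap\{e\cdot\xi\ge0\}$ joins the sphere $|\xi|=n+3/2$ to $B$.

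If $m\le n$, choose $e$ orthogonal to all anchors, and start at $\xi_0\perp e$ with $|\xi_0|=n+3/2$. Then $e\cdot\xi\equiv0$ under every switching signal, so the family is not complete.

If $m=n+1$, the $n$ vectors $k_ig_i$, $i\ge2$, cannot positively span $\mathbb R^n$. So some unit $e$ has $k_i\,e\cdot g_i\ge0$ for all $i$. Start at $\xi_0\perp e$ as before. For an overdamped family, Lemma 1 gives $e\cdot\xi(t)\ge0$ for all $t$, and again the family is not complete. ∎

## V. CASE STUDIES

Both scenes are settled directly by the theorems, without simulation. The workspace is any large ball.

### A. Scenario 1

The second scenario of [1] has three disks of radius 3. Relative to the target, their centers are $(-34,-2)$, $(-21.5,1.5)$ and $(-10,-3)$. The design in [1] assigns ten potentials to this scene.

Instead, place two repulsive anchors next to the target, at $(-1,1)$ and $(-1,-1)$. Then

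$$H^-=\{\xi:\ \xi_1<-1,\ |\xi_2|<-\xi_1\}$$

contains all three centers. By Theorems 1 and 2, these two potentials and mode 1 suffice at small gains. By Corollary 1, no smaller family is robustly complete. The same anchors serve any finite number of further disjoint disks centered in $H^-$ and avoiding the target, after the switching map and tuning are adapted.

### B. Scenario 2

In $\mathbb R^3$, place three balls of radius 3 with centers in a horizontal plane through the target, at distance 10 from it and $120^\circ$ apart. If only two are present, a half-plane meets both interiors, and the minimum is three.

With all three present, choose any point in each ball. The horizontal projections of these points deviate by less than $18^\circ$ from the directions of the centers, so they positively span the horizontal plane. The points therefore cannot lie in a half-plane with the target on its edge, and the minimum is four. By Remark 1, it is five without repulsion.

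## VI. CONCLUSION

For a UAV starting at rest in a known, bounded, connected and smooth free space, the number of quadratic potentials need not grow with the number of obstacles. In convex scenes the robust minimum is set by the half-flats that meet every obstacle, and it is three in the plane. For arbitrary obstacles the worst-case minimum is $n+2$ up to critical damping and $n+1$ beyond it.

These counts leave the complexity of the scene in the switching rule, which uses the whole map, whereas the rule in [1] uses local detection. The constants in Lemma 2 come from compactness, and its long dwell-times are obtained by slowing the vehicle. We have not obtained explicit trade-offs among the number of potentials, the dwell-time and the travel time. A criterion for a given underdamped family also remains open.
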